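# How Many Preferences Can Small Menus Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang (2019) estimates the number $K$ of preferences behind noisy choices by charging for each preference at least the share of observations expected to be errors. Her recovery theorem requires menus with at least $K$ alternatives. I ask what error rate this estimator can tolerate when menus have at most $m$ alternatives, under the most favorable preferences and sampling scheme. For $m=3$ and $K\to\infty$, I determine the rate within a factor of $2+o(1)$. It is of order $M_{K-1}^{-2}$, where $M_k$ counts the maximal intersecting families on $k$ points, so it is doubly exponentially small. For $3\le m\le K\le 2^{(1-\eta)m}$, with $\eta>0$ fixed, the rate is $K^{-1}\exp(-\Theta(K/m))$. This law fails at $K=2^{(1+\eta)m}$ for large $m$. The same calculations give lower bounds on the sample size of every estimator.

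## 1 Introduction

Consider an analyst who sees choices from short menus and wants to know how many preferences produced them. Some of the choices may be mistakes. Liang (2019) proposes attributing an additional preference only if it explains a share $q$ of the data, where $q$ is at least the error probability $p$. Her Theorem 1 states that the true number $K$ is recovered when

$$p\le q\le d\,(1-p)^K. \tag{1}$$

The parameter $d$ measures how often the data contain $K$ different choices, each available whenever one of the others is made. She remarks that the resulting bound on $p$ has not been optimized.

If every menu has fewer than $K$ alternatives, then $d=0$ and (1) permits no positive error rate. A study that offers three products at a time, and looks for five consumer types, is in this position. Yet small menus can require many preferences through the way they overlap. How far, then, can condition (1) be improved?

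Let $p^*(K,m)$ be the supremum of the error rates at which the estimator, with $q\ge p$, recovers $K$ in *some* model whose menus have size at most $m$. The alternatives, the preferences and the sampling of menus may all be chosen to help the analyst. No improvement of (1) can reach beyond $p^*(K,m)$.

Theorem 1 treats three-item menus. Every $K$ can be recovered at some positive error rate, but as $K\to\infty$,

$$\frac{2/3-o(1)}{M_{K-1}^2}\le p^*(K,3)\le\frac{4/3+o(1)}{M_{K-1}^2},$$

where $M_1,M_2,\ldots=1,2,4,12,81,2646,1422564,\ldots$ count maximal intersecting families. The constraint is severe even for small $K$. Recovering five preferences requires $p\le 1/48$, seven require $p<1.3\times10^{-6}$, and nine require $p<1.2\times10^{-21}$.

Theorems 2 and 3 locate this collapse for larger menus. For $3\le m\le K\le2^{(1-\eta)m}$, the tolerance is $K^{-1}\exp(-\Theta(K/m))$, with constants depending on $\eta$. For $K>m^22^m$, it is doubly exponentially small in $K$.

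Section 6 shows that changing the estimator does not remove the difficulty. Any procedure that reliably distinguishes nine preferences from eight, using three-item menus, needs at least $2^{68}$ observations. This holds even when no mistakes are made.

## 2 Example

Take any data set of choices from three-item menus. Assign the alternatives independently and uniformly to groups $1,2,3,4$, and draw a uniformly random auxiliary ranking. Form four preferences as follows.

| Preference | Groups, best first | Within a group |
|---|---|---|
| $P_1$ | 1, 2, 3, 4 | auxiliary ranking |
| $P_2$ | 2, 1, 4, 3 | its reverse |
| $P_3$ | 3, 4, 1, 2 | its reverse |
| $P_4$ | 4, 3, 2, 1 | auxiliary ranking |

Suppose $x$ is chosen from $\{x,y,z\}$. If neither rival is in the group of $x$, the preference that puts this group first explains the choice. If exactly one rival is in that group, the choice is again explained: for any two groups, the first precedes the second both in a row that uses the auxiliary ranking and in a row that reverses it.

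The choice is unexplained only if all three alternatives share a group and $x$ is in the middle. This has probability $\frac1{16}\cdot\frac13$. Hence some four preferences explain at least $47/48$ of the data.

An analyst who allows for an error rate of 3% will therefore never report five preferences. Five can nevertheless be needed, because no four preferences explain all choices from the triples of 13 alternatives (Hoşten and Morris, 1999).

## 3 Conceptual Framework

### 3.1 Choice Model and Estimator

The model is that of Liang (2019). A *preference* is a strict linear ordering of a finite set $X$. It *explains* the observation $(x,A)$ if $x$ is its best element of the menu $A$.

A *$K$-preference model* consists of a distribution $\pi$ over menus, a set $\mathcal P$ of $K$ preferences, and a distribution $\mu_A^*$ on $\mathcal P$ for each menu $A$. Drawing $A$ from $\pi$ and maximizing a preference drawn from $\mu_A^*$ gives a distribution $\nu^*$ over observations.

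An *error process with bound $p$* replaces the drawn preference by another one with probability at most $p$. The replacement may depend on the menu and the preference. The resulting distribution $\nu$ satisfies

$$\nu\ge(1-p)\nu^*. \tag{2}$$

The analyst sees $n$ independent draws from $\nu$, with empirical distribution $\hat\nu_n$.

For any distribution $\nu$ over observations, let $\varepsilon_k(\nu)$ be the least mass left unexplained by a list of $k$ preferences, with repetitions allowed. For $q>0$, the estimate $\hat K_q$ is the smallest minimizer of

$$qk+\varepsilon_k(\hat\nu_n),\qquad k\ge1.$$

This is Liang's $K^*_\lambda$ with $\lambda=1/(qn)$.

### 3.2 Error Tolerance

**Definition 3.1.** For $K\ge2$, the *error tolerance* $p^*(K,m)$ is the supremum of the numbers $p$ with the following property. There are a $K$-preference model with menus of size at most $m$ and a penalty $q\ge p$ such that $\Pr(\hat K_q=K)\to1$ under every error process with bound $p$.

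The restriction $q\ge p$ is part of (1), and it protects against overfitting. If a single preference is maximized on one binary menu with error probability $p\le1/2$, every $q<p$ eventually reports two preferences. Section 6 drops the restriction.

Any preference and its reverse explain all binary choices, so I assume $m\ge3$ throughout. Logarithms without a subscript are natural.

## 4 The Hardest Data to Explain

Define

$$\bar\varepsilon(k,m)=\sup_\nu\varepsilon_k(\nu),$$

where $\nu$ ranges over all distributions with menus of size at most $m$, on all finite sets $X$. Every error-preference tradeoff graph from such menus lies below this function. Section 2 shows that $\bar\varepsilon(4,3)\le1/48$.

**Proposition 1.** *For all $K\ge2$ and $m\ge3$,*

$$\frac{\bar\varepsilon(K-1,m)}{2K+1}\le p^*(K,m)\le\min_{1\le k<K}\frac{\bar\varepsilon(k,m)}{K-k}.$$

*If $q$ exceeds the right side, no data set with menus of size at most $m$ gives $\hat K_q=K$.*

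The lower bound uses ordinary populations, in which $K$ types of equal size face uniformly sampled menus. The remaining task is to estimate $\bar\varepsilon$.

## 5 Limits to Recovering the Number of Preferences

### 5.1 Menus of Three Alternatives

A family of nonempty subsets of $[k]=\{1,\dots,k\}$ is *intersecting* if every two members meet. Let $M_k$ be the number of intersecting families that are maximal under inclusion. It is known (see Brouwer et al., 2013) that

$$\log_2M_k\sim\frac{2^k}{\sqrt{2\pi k}}. \tag{3}$$

**Theorem 1.** *As $K\to\infty$,*

$$\frac{2/3-o(1)}{M_{K-1}^2}\le p^*(K,3)\le\bar\varepsilon(K-1,3)\le\frac{4/3+o(1)}{M_{K-1}^2}.$$

*In particular, $\log_2(1/p^*(K,3))\sim2^K/\sqrt{2\pi K}$. Moreover, for every even $k\ge2$,*

$$p^*(k+1,3)\le\bar\varepsilon(k,3)\le\tfrac43\cdot2^{-\binom{k}{k/2}}. \tag{4}$$

The numerical bounds in the introduction are the cases $k=4,6,8$ of (4).

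The proof is in Appendix A.3. Its starting point is the theorem of Hoşten and Morris (1999) that $k$ preferences can explain all choices from triples of $M_k$ alternatives, and of no more. Randomly grouping a larger set of alternatives into $M_k$ classes leaves a share $O(1/M_k)$ unexplained, because a rival may fall in the class of the chosen alternative.

To square this bound, I use classes that can be ordered internally so that one such rival is harmless, as in Section 2. The main step shows that $(1/2-o(1))M_k$ classes of this kind exist. The lower bound combines the Hoşten–Morris theorem with a counting inequality of de Caen (1983).

### 5.2 Larger Menus

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, whenever $m\ge3$ and $2\le K\le2^{(1-\eta)m}$,*

$$\frac1{12K}\exp\left(-\frac{CK}{m}\right)\le p^*(K,m)\le\frac2K\exp\left(-\frac{K}{3m}\right).$$

*The upper bound holds for all $K\ge2$.*

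The upper bound comes from fitting the data with preferences drawn at random. On triples, Theorem 1 shows that carefully designed preferences do vastly better than random ones. The next result says that, in the range of Theorem 2, design improves the exponent by at most a constant factor, however many alternatives there are.

**Proposition 2.** *If $k$ and $h$ are positive integers and $m\ge26h+\log_2k+2$, then*

$$\bar\varepsilon(k,m)\ge\tfrac14\exp(-30k/h).$$

The proof builds an unexplained observation one rival at a time. Given the chosen alternative $x$, call a preference *surviving* if it ranks $x$ above all rivals drawn so far. The next rival is drawn as a correlated copy of $x$, with its own set of surviving preferences. By symmetry, at least half of the preferences common to the two sets are eliminated on average.

Correlation speeds up elimination, but it makes the resulting menu less likely under uniform sampling. A coupling lemma controls this tradeoff and keeps the total cost, in relative entropy, at $O(k/h)$. Appendix A.4 gives the details.

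### 5.3 Beyond $2^m$ Preferences

The argument just described can guarantee no more than a halving of the survivors at each step, so it needs $m>\log_2k$. This limit is real.

**Theorem 3.** *If $m\ge3$ and $K>m^22^m$, then*

$$\frac{K-1}{m2^m}\le\log_2\log_2\frac1{p^*(K,m)}\le\frac{9(K-1)}{2^m}.$$

At $K=\lceil2^{(1+\eta)m}\rceil$, it follows that $\log(1/p^*)$ eventually exceeds every power of $K$. Thus the base 2 in the range of Theorem 2 cannot be increased.

## 6 Can Another Estimator Do Better?

**Proposition 3.** *Let $\nu$ have menus of size at most $m$, with menu distribution $\pi$. Suppose an estimator based on $n$ observations reports at least $K$ preferences*

*(a) with probability at least $2/3$ under $\nu$, and*

*(b) with probability at most $1/3$ under every error-free model with menu distribution $\pi$ and fewer than $K$ preferences.*

*Then $n\ge1/(3\bar\varepsilon(K-1,m))$.*

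For triples, the bound is at least $(1/4-o(1))M_{K-1}^2$. By (4), it is at least $2^{18}$ for $K=7$ and at least $2^{68}$ for $K=9$. It applies to every $\nu$, including the most favorable one.

Because the error bound in the model holds menu by menu, other estimators may be consistent at error rates above $p^*$. Proposition 3 bounds from below the amount of data they need.

## 7 Related Literature

### 7.1 Counting Preferences

Liang's estimator interpolates between the best single preference of Houtman and Maks (1985) and the exact rationalizations of Kalai, Rubinstein and Spiegler (2002). The latter paper bounds the number of preferences in terms of the number of alternatives. Here the number of alternatives is unrestricted, and the bounds depend on menu size and error.

Kopylov (2019) constructs minimal rationalizations of path-independent choice. Chambers and Turansick (2025) bound the number of preferences in an identified random utility model. Seshadri and Ugander (2020) give sample-size lower bounds for testing the stochastic version of independence of irrelevant alternatives. These papers study different quantities from $p^*$ and $\bar\varepsilon$.

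### 7.2 Suitable Families of Orderings

Lists of preferences that explain *every* observation from menus of size $m$ are the suitable families of Dushnik (1950). They are the closest mathematical precedent for this paper. Hoşten and Morris (1999) solve the case $m=3$. What Theorem 1 adds is chiefly the construction that matches, within a factor of two, the lower bound obtained from their theorem and de Caen's inequality.

Theorem 3 is mostly a translation of known bounds for suitable families. One side uses the construction in Spencer (1971), and the other uses an estimate that is, up to constants, due to Kierstead (1996). I include short proofs of both.

For larger menus, the random construction of Füredi and Kahn (1986) and Kierstead's lower bounds are separated by a logarithmic factor. Proposition 2 avoids that loss by studying the unexplained share directly. Its coupling is a matrix scaling in the sense of Sinkhorn (1964). The use of a positive semidefinite product kernel to obtain a bound for arbitrary distributions is familiar from coding theory (Jelinek, 1968).

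## 8 Conclusion

Recovering $K$ preferences does not require menus of size $K$. Three alternatives per menu suffice in principle, but only at doubly exponentially small error rates. With menus of size $m\ge(1+\eta)\log_2K$, the loss is instead exponential in $K/m$.

Three gaps remain. They are the factor of two in Theorem 1, the factor of order $m$ in Theorem 3, and the behavior between the ranges of Theorems 2 and 3.

# Appendix

## A Proofs from Main Text

### A.1 Preliminaries

For every $k$, the difference $|\varepsilon_k(\hat\nu_n)-\varepsilon_k(\nu)|$ is at most the total variation distance between $\hat\nu_n$ and $\nu$. This distance tends to zero almost surely. Hence $\Pr(\hat K_q=K)\to1$ whenever $K$ is the unique minimizer of $qk+\varepsilon_k(\nu)$.

For $N\ge m$, let $u_N$ be the uniform distribution on observations $(x,A)$ with $x\in A\subseteq[N]$ and $|A|=m$.

**Lemma 1.**

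*(a) As $N\to\infty$, $\varepsilon_k(u_N)\to\bar\varepsilon(k,m)$.*

*(b) If $\nu$ has menus of size at most $m$, then $\varepsilon_{k+1}(\nu)\le(1-1/m)\varepsilon_k(\nu)$. In particular, $\bar\varepsilon(k,m)\le\exp(-k/m)$.*

*Proof.* (a) Take $\nu$ on $X$ with menus of size at most $m$, and let $N\ge\max(|X|,m)$. Pull back an optimal list for $u_N$ through a uniformly random injection $X\to[N]$. An observation with a menu of size $m$ is unexplained with probability $\varepsilon_k(u_N)$. For a smaller menu the probability is no larger, as one sees by adding random rivals to its image. Thus $\varepsilon_k(\nu)\le\varepsilon_k(u_N)\le\bar\varepsilon(k,m)$ for all large $N$.

(b) A uniformly random additional preference explains each observation with probability at least $1/m$. Iterate from $\varepsilon_0=1$. □

Call a list of preferences *$m$-suitable* if it explains every observation whose menu has size at most $m$. Let $S(k,m)$ be the largest number of alternatives admitting an $m$-suitable list of length $k$. Giving each alternative first place in one preference shows that $S(k,m)\ge k$. Lemma 3 below implies that $S(k,m)$ is finite.

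I use the following theorem of de Caen (1983). Let $N\ge s\ge m$. If a collection of $m$-subsets of $[N]$ has a member inside every $s$-subset, then it contains at least a share

$$\frac{N-s+1}{N-m+1}\binom{s-1}{m-1}^{-1}$$

of all $m$-subsets.

**Lemma 2.** *Let $k\ge m-1$ and $N>S=S(k,m)$. Then*

$$\varepsilon_k(u_N)\ge\frac{N-S}{N-m+1}\cdot\frac1{m\binom{S}{m-1}}.$$

*Proof.* Fix $k$ preferences. Call an $m$-set *bad* if the choice of some element from it is unexplained. Every set of $S+1$ alternatives contains an unexplained observation, and enlarging its menu gives a bad $m$-subset. Apply de Caen's theorem with $s=S+1$. At least one of the $m$ choices from each bad set is unexplained. □

In particular, $\bar\varepsilon(k,m)\ge\bar\varepsilon(k+1,3)>0$ for all $k\ge1$ and $m\ge3$.

### A.2 Proof of Proposition 1

Suppose $q(K-k)>\bar\varepsilon(k,m)$ for some $1\le k<K$. Then $qk+\varepsilon_k(\hat\nu_n)<qK$ for every data set, so $K$ is never selected. Since $q\ge p$, the upper bound follows.

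For the lower bound, take $N$ large enough that $g=\varepsilon_{K-1}(u_N)/K$ is positive. Let $\mathcal P$ be an optimal list of $K$ preferences for $u_N$. Its members are distinct by Lemma 1(b). Sample $m$-element menus uniformly, and let every $\mu_A^*$ be uniform on $\mathcal P$. On observations explained by $\mathcal P$, we then have $\nu^*\ge(m/K)u_N$. For $k<K$, Lemma 1(b) gives

$$\varepsilon_k(\nu^*)\ge\frac mK\big[\varepsilon_k(u_N)-\varepsilon_K(u_N)\big]\ge\frac1K\sum_{j=k}^{K-1}\varepsilon_j(u_N)\ge(K-k)g.$$

If $p<g/(2+g)$, we can choose $q$ with $p<q<(1-p)g-p$. Under any error process with bound $p$, we have $\varepsilon_K(\nu)\le p<q$. So every $k>K$ has a larger objective value than $K$. For $k<K$, inequality (2) gives

$$\varepsilon_k(\nu)-\varepsilon_K(\nu)\ge(1-p)(K-k)g-p>(K-k)q.$$

Thus $K$ is the unique minimizer, and

$$p^*(K,m)\ge\frac g{2+g}\ge\frac{\varepsilon_{K-1}(u_N)}{2K+1}.$$

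Let $N\to\infty$. □

### A.3 Proof of Theorem 1

For preferences $P_1,\dots,P_k$ and distinct alternatives $x,y$, write

$$W(x,y)=\{i:xP_iy\}.$$

The choice of $x$ from $\{x,y,z\}$ is explained exactly when $W(x,y)$ meets $W(x,z)$.

Let $\mathcal F_k$ be the set of maximal intersecting families on $[k]$. An intersecting family is maximal exactly when it contains one set from each complementary pair $\{T,T^c\}$. Such a family is closed under taking supersets.

List the $2^{k-1}$ complementary pairs in any order. For distinct $F,G\in\mathcal F_k$, find the first pair on which they differ, and put $FP_iG$ if $F$'s member of that pair contains $i$. Each $P_i$ is a lexicographic ordering of $\mathcal F_k$. By construction, $W(F,G)$ is $F$'s member of that pair, so

$$W(F,G)\in F. \tag{5}$$

**Lemma 3** (Hoşten and Morris, 1999). *These orderings are 3-suitable, and $S(k,3)=M_k$.*

*Proof.* Suitability follows from (5). Conversely, in any 3-suitable list, the sets $W(x,y)$ with $y\ne x$ form an intersecting family. Extend it to $F_x\in\mathcal F_k$. The sets $W(x,y)\in F_x$ and $W(y,x)\in F_y$ are disjoint, so $F_x\ne F_y$. □

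Call distinct families $F,G$ *twins* if no third family agrees with them on all pairs preceding their first difference. A family has at most one twin. If it had two, all three families would share the shorter of the two common initial segments.

**Lemma 4.** *If some listing of the complementary pairs produces $c\ge1$ couples of twins, then $\bar\varepsilon(k,3)\le1/(3c^2)$.*

*Proof.* From each couple $\{F,G\}$, select a representative $F$ and put $T_F=W(F,G)$. Then $T_F\in F$ and $T_F^c\in G$, so both sets are nonempty.

Any third family $H$ departs from $F$ and $G$ before they depart from each other. Hence $W(F,H)=W(G,H)$, and by (5) this set belongs to both $F$ and $G$. It follows that

$$W(F,H)\text{ meets both }T_F\text{ and }T_F^c. \tag{6}$$

Now take any $X$. Label its elements independently with uniformly random representatives, and draw an independent, uniformly random auxiliary ranking. Preference $i$ compares differently labeled alternatives by applying $P_i$ to their labels. Among alternatives labeled $F$, it follows the auxiliary ranking if $i\in T_F$ and reverses it otherwise.

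Consider the choice of $x$, labeled $F$, from $\{x,y,z\}$.

- If neither rival is labeled $F$, the choice is explained by (5).
- If only $y$ is labeled $F$, then $W(x,y)$ is $T_F$ or $T_F^c$, and the choice is explained by (6). The case of $z$ is the same.
- If both are labeled $F$, the choice is explained unless $x$ lies between them in the auxiliary ranking.

The failure probability is therefore $1/(3c^2)$. Choices from smaller menus are always explained. Averaging over any $\nu$ proves the lemma. □

Let $k\ge2$. Call a complementary pair *free in $F$* if $F$'s member of it is inclusion-minimal in $F$. Say that $\{T,T^c\}$ and $\{U,U^c\}$ *cross* if each set in the first pair meets each set in the second.

**Lemma 5.** *Let $J$ be a collection of mutually crossing pairs, and list these pairs last. Then every family with a free pair in $J$ has a twin.*

*Proof.* Let $\{T,T^c\}$ be the last pair of $J$ that is free in $F$, with $T\in F$. No other member of $F$ is contained in $T$, so every other member meets $T^c$. There is at least one other member because $k\ge2$. Thus

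$$G=(F\setminus\{T\})\cup\{T^c\}$$

belongs to $\mathcal F_k$.

Suppose $H\in\mathcal F_k$ agrees with $F$ before $\{T,T^c\}$. Take a later pair $\{U,U^c\}$, with $U\in F$. This pair lies in $J$ and is not free in $F$, so some $V\in F$ is a proper subset of $U$. The pair $\{V,V^c\}$ differs from $\{U,U^c\}$ and does not cross it. It therefore lies outside $J$ and precedes $\{T,T^c\}$. Hence $V\in H$, and so $U\in H$.

Thus $H$ also agrees with $F$ after $\{T,T^c\}$, which gives $H\in\{F,G\}$. □

*The bound (4).* Let $k$ be even, and let $J$ consist of the $\frac12\binom{k}{k/2}$ pairs of sets of size $k/2$. These pairs cross one another. Taking all sets larger than $k/2$, together with either member of each pair in $J$, gives $2^{|J|}$ maximal intersecting families. Every pair of $J$ is free in each of them. By Lemma 5, $c\ge2^{|J|-1}$. Lemma 4 and Proposition 1 now give (4).

*The asymptotic upper bound.* A family in $\mathcal F_k$ is determined by its minimal members. The number of families with at most $2^k/k^2$ minimal members is therefore at most

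$$(2^k)^{2^k/k^2}=2^{2^k/k},$$

which is $o(M_k)$ by (3). In each remaining family, at least a share $2/k^2$ of all pairs is free.

Draw $k^3$ pairs independently and uniformly. Two of them fail to cross with probability at most $4(3/4)^k$, so all of them cross with probability $1-o(1)$. For each remaining family, the probability that no drawn pair is free is at most $\exp(-2k)$. By Markov's inequality, some mutually crossing collection $J$ contains a free pair of all but $o(M_k)$ families.

Lemma 5 then gives $c=(1/2-o(1))M_k$, and Lemma 4 gives

$$\bar\varepsilon(k,3)\le(4/3+o(1))M_k^{-2}.$$

Set $k=K-1$ and apply Proposition 1.

*The lower bound.* Use the $K$ orderings of Lemma 3 on $N=M_K$ alternatives. They explain every choice from a triple, so $\pi$ and $\mu^*$ can be chosen to give $\nu^*=u_N$. Under every error process, $\varepsilon_K(\nu)=0$. Put

$$\delta=\min_{1\le k<K}\frac{\varepsilon_k(u_N)}{K-k}\ge\min\left\{\varepsilon_{K-1}(u_N),\frac{\varepsilon_{K-2}(u_N)}K\right\}.$$

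By (3), $M_{K-1}/M_K\to0$ and $KM_{K-2}^2/M_{K-1}^2\to0$. Lemma 2 therefore gives

$$\delta\ge(2/3-o(1))M_{K-1}^{-2}.$$

In particular, the $K$ orderings are distinct. If $0<p<\delta/(1+\delta)$ and $q=p$, then (2) gives $\varepsilon_k(\nu)>q(K-k)$ for all $k<K$. So $K$ is the unique minimizer, and $p^*(K,3)\ge\delta/(1+\delta)$. □

### A.4 Proofs of Proposition 2 and Theorem 2

Write $I$ for mutual information and $D$ for relative entropy. A *symmetric coupling* of a random set $R$ is an exchangeable pair $(R,R')$ whose coordinates both have the law of $R$.

**Lemma 6.** *Let $R$ be a random subset of $[k]$ with $\mathbb E|R|=\alpha k>0$. Let $0<z\le1$ and $\theta=\log(1+z/\alpha)$. There is a symmetric coupling with*

$$\theta\,\mathbb E|R\cap R'|-I(R;R')\ge\frac{k\alpha z}3.$$

*Proof.* Let $\rho$ be the law of $R$. Over real functions $f$ on the support of $\rho$, minimize

$$\frac12\sum_{R,R'}\rho(R)\rho(R')e^{f(R)+f(R')+\theta|R\cap R'|}-\sum_R\rho(R)f(R).$$

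Keeping only the diagonal terms of the first sum shows that the objective tends to infinity as $\|f\|\to\infty$. So a minimizer exists. Its first-order conditions say that

$$\gamma(R,R')=\rho(R)\rho(R')e^{f(R)+f(R')+\theta|R\cap R'|}$$

has both marginals equal to $\rho$. Thus $\gamma$ is a symmetric coupling, and under it

$$\theta\,\mathbb E|R\cap R'|-I(R;R')=-2\,\mathbb Ef(R). \tag{7}$$

Put $b=z/\alpha$ and $c_T=\mathbb E[e^{f(R)}\mathbf 1\{T\subseteq R\}]$. Since $e^{\theta|R\cap R'|}=\sum_{T\subseteq R\cap R'}b^{|T|}$ and $\gamma$ has total mass one,

$$\sum_{T\subseteq[k]}b^{|T|}c_T^2=1.$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_Tz^{|T|}c_T\Big)^2\le\sum_T(z^2/b)^{|T|}=(1+\alpha z)^k\le e^{k\alpha z}.$$

By Jensen's inequality,

$$\sum_Tz^{|T|}c_T=\mathbb E\big[e^{f(R)}(1+z)^{|R|}\big]\ge\exp\big(\mathbb Ef(R)+k\alpha\log(1+z)\big).$$

Combining the two and using $\log(1+z)\ge z\log2$ gives

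$$-2\,\mathbb Ef(R)\ge k\alpha\big(2\log(1+z)-z\big)\ge k\alpha z/3.$$

The lemma follows from (7). □

*Proof of Proposition 2.* Fix preferences $P_1,\dots,P_k$ on $[N]$. For a sequence $x,y_1,\dots,y_{m-1}$ in $[N]$, with repetitions allowed, define

$$R_t=\{i:xP_iy_j\text{ for all }j\le t\},\qquad R_0=[k].$$

Let $U$ be the uniform distribution on such sequences, and let $B$ be the event $R_{m-1}=\emptyset$. I construct a distribution $Q$ with

$$Q(B)\ge\tfrac12,\qquad D(Q\|U)\le15k/h. \tag{8}$$

*Adding one rival.* Draw $x$ uniformly. Suppose the law of $(x,y_1,\dots,y_t)$ has been defined, and choose a symmetric coupling of $R_t$. Given the history, draw $R'$ from the coupling's conditional law given $R_t$. If $R'=T$, draw $y_{t+1}$ from the conditional law of $x$ given $R_t=T$, using fresh randomness.

The pairs $(x,R_t)$ and $(y_{t+1},R')$ are then exchangeable. In particular, $y_{t+1}$ is uniform. By the chain rule, the relative entropy with respect to the uniform distribution increases by

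$$I(x,y_1,\dots,y_t\,;\,y_{t+1})\le I(R_t;R').$$

The inequality is data processing along the Markov chain from the history to $R_t$, to $R'$, to $y_{t+1}$. Call $I(R_t;R')$ the *cost* of the step.

Conditional on $i\in R_t\cap R'$, exchangeability gives $xP_iy_{t+1}$ with probability at most $1/2$. Writing $\alpha_t=\mathbb E|R_t|/k$, we obtain

$$\alpha_t-\alpha_{t+1}\ge\frac{\mathbb E|R_t\cap R'|}{2k}. \tag{9}$$

The sequence $\alpha_t$ is deterministic and nonincreasing. The coupling at step $t$ is chosen according to its value.

*Stage 1: $\alpha_t>1/h$.* Take $R'$ independent of $R_t$, at no cost. Then

$$\mathbb E|R_t\cap R'|=\sum_i\Pr(i\in R_t)^2\ge k\alpha_t^2.$$

By (9), $\alpha_{t+1}\le\alpha_t-\alpha_t^2/2$, so $1/\alpha_t$ increases by at least $1/2$. This stage lasts at most $2h$ steps.

*Stage 2: $1/h^2<\alpha_t\le1/h$.* Put $v_t=h\alpha_t\le1$ and use Lemma 6 with $z=1/(h^2\alpha_t)$. Then

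$$\theta=\log(1+v_t^{-2})\le2v_t^{-1/2},$$

because $1+w^4\le(1+w^2)^2\le e^{2w}$ for $w\ge0$. The lemma gives $\theta\,\mathbb E|R_t\cap R'|\ge k/(3h^2)$. By (9),

$$v_t-v_{t+1}\ge\frac1{6h\theta}\ge\frac{\sqrt{v_t}}{12h}.$$

Since $v_t-v_{t+1}\le2\sqrt{v_t}\,(\sqrt{v_t}-\sqrt{v_{t+1}})$, each step lowers $\sqrt{v_t}$ by at least $1/(24h)$. This stage lasts at most $24h$ steps.

Lemma 6 and (9) also bound the cost of a step:

$$I(R_t;R')\le\theta\,\mathbb E|R_t\cap R'|\le\frac{2k\theta}h(v_t-v_{t+1})\le\frac{8k}h\big(\sqrt{v_t}-\sqrt{v_{t+1}}\big).$$

The total cost of the stage is at most $8k/h$.

*Stage 3: $\alpha_t\le1/h^2$.* Take $R'=R_t$. By (9), $\alpha_{t+1}\le\alpha_t/2$. The cost is the entropy of $R_t$. By subadditivity and concavity of entropy, this is at most

$$k\alpha_t\big(1+\log(1/\alpha_t)\big)\le2k\sqrt{\alpha_t}.$$

The total cost of the stage is at most $(2k/h)/(1-2^{-1/2})<7k/h$.

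At least $m-1-26h\ge\log_2k+1$ steps belong to Stage 3. Hence $\mathbb E|R_{m-1}|\le1/2$, which gives $Q(B)\ge1/2$. Adding the costs of the three stages completes the proof of (8).

Data processing for the event $B$ gives

$$D(Q\|U)\ge Q(B)\log\frac1{U(B)}-\log2.$$

So $U(B)\ge\frac14\exp(-30k/h)$.

Under $U$, a repetition occurs with probability at most $m^2/N$. Conditional on no repetition, $(x,\{x,y_1,\dots,y_{m-1}\})$ has law $u_N$, and $B$ is the event that it is unexplained. The preferences were arbitrary, so

$$\varepsilon_k(u_N)\ge\tfrac14\exp(-30k/h)-m^2/N.$$

Let $N\to\infty$. □

*Proof of Theorem 2.* For the upper bound, use Proposition 1 and Lemma 1(b) with $k=\lfloor K/2\rfloor\ge K/3$.

For the lower bound, first suppose $\eta m\ge56$. Put $h=\lfloor(\eta m-2)/26\rfloor\ge\eta m/52$. Proposition 2 applies with $k=K-1$, and Proposition 1 gives

$$p^*(K,m)\ge\frac1{4(2K+1)}\exp\left(-\frac{30K}h\right)\ge\frac1{12K}\exp\left(-\frac{1560K}{\eta m}\right).$$

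Only finitely many admissible pairs $(K,m)$ have $\eta m<56$. Each has $p^*(K,m)>0$, by Proposition 1 and the remark after Lemma 2. Increasing $C$ covers them. □

### A.5 Proof of Theorem 3

Put $k=K-1$.

*Upper bound on $p^*$.* Let $v=k/(m2^m)\ge m$ and $\ell=\lfloor\frac12\exp(2v)\rfloor$. Draw $k$ independent uniform words $w_1,\dots,w_k\in\{0,1\}^\ell$. A given pattern on $m-1$ given positions is missed by all of them with probability at most $\exp(-k/2^{m-1})=\exp(-2mv)$. There are at most $(2\ell)^{m-1}\le\exp(2(m-1)v)$ choices of positions and pattern. So the words can be chosen to realize every pattern on every $m-1$ positions.

Order $\{0,1\}^\ell$ lexicographically in $k$ ways, with ordering $i$ favoring agreement with $w_i$. Given a word $x$ and at most $m-1$ other words, some $w_i$ agrees with $x$ at every position where one of them first differs from $x$. Thus these orderings are $m$-suitable.

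Label the elements of any $X$ with independent uniform words, and break ties arbitrarily. A choice is explained unless a rival shares its label. Hence

$$p^*(K,m)\le\bar\varepsilon(k,m)\le(m-1)2^{-\ell}.$$

For $v\ge m\ge3$ we have $\ell-\log_2(m-1)\ge2^v$, which gives the first inequality.

*Lower bound on $p^*$.* I first show that, for $j\ge1$ and $r\ge4$,

$$S(j,r)+1\le2^j\big(S(\lfloor j/2\rfloor,r-1)+1\big), \tag{10}$$

where $S(0,\cdot)=0$. Take an $r$-suitable list of length $j$. Since $|W(x,y)|+|W(y,x)|=j$, all but at most one alternative $x$ have a rival $y_x$ with $|W(x,y_x)|\le j/2$. Group these alternatives by $T=W(x,y_x)$.

Within a group, the preferences indexed by $T$ are $(r-1)$-suitable. Indeed, a preference that ranks $x$ above $y_x$ and at most $r-2$ further rivals must have its index in $T$. There are at most $2^j$ groups, so (10) follows.

Put $s=k/2^m\ge m^2$. Apply (10) a total of $m-3$ times, and use $S(j,3)+1=M_j+1\le2^{2^j}$ at $j=\lfloor8s\rfloor$. This gives

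$$\log_2S(k,m)\le2k+2^{8s}\le2\cdot2^{8s}.$$

Lemma 2, with $N\to\infty$, and Proposition 1 give

$$1/p^*(K,m)\le m(2K+1)\,S(k,m)^{m-1}.$$

Since $\log_2(m(2K+1))\le2k\le2^{8s}$, we conclude that $\log_2(1/p^*(K,m))\le2m\cdot2^{8s}\le2^{9s}$. □

### A.6 Proof of Proposition 3

Choose an optimal list of $K-1$ preferences for $\nu$. In each menu, move all unexplained mass to the alternative favored by the first preference. The resulting distribution $\nu'$ has menu distribution $\pi$, and every observation in its support is explained by the list. Because $\mu_A^*$ may depend on $A$, it is generated by an error-free model with fewer than $K$ preferences.

The total variation distance between $\nu$ and $\nu'$ is at most $\bar\varepsilon(K-1,m)$. The distance between their $n$-fold products is therefore at most $n\bar\varepsilon(K-1,m)$. Conditions (a) and (b) require this distance to be at least $1/3$. □
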